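# A Conditioning Threshold for the Cost of Variance in the Partial Linear Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the partial linear model, the stochastic error $s$ of a nuisance learner costs nothing when the learner is linear, and it costs $s^2$ for the worst black-box learner. This note locates the boundary between these behaviors for smooth learners with at most $ns^2$ parameters and condition number $\kappa$. We assume bounded data, a known uniform design, and a common budget $n^{-1/4}\le s\le n^{-\gamma}$ for the two learners, with $\gamma>0$ fixed. The approximation errors are arbitrary. For analytic learners, the minimax rate is the linear-model rate when $\kappa^2s$ is below a small constant, and the black-box rate when $\kappa^2s\ge64$. For learners with $k\ge2$ derivatives, we find the sharp rate on both sides of the same constant-factor window. A rank-one matrix model exhibits the transition: changing the minimal signal strength by a constant factor changes the risk by a power of $n$. The upper bound removes bias by evaluating a holomorphic chart of the learner at a sample mean with complex weights.

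**Keywords:** Double machine learning; Minimax optimality; Partial linear model; Condition number; Phase transition

## 1. Introduction

Let $(X,T,Y)$ follow the partial linear model

$$
\begin{aligned}
Y&=\beta T+\mu(X)+\varepsilon_Y, &\qquad \mathbb E[\varepsilon_Y\mid X,T]&=0,\\
T&=\pi(X)+\varepsilon_T, & \mathbb E[\varepsilon_T\mid X]&=0 .
\end{aligned}\tag{1}
$$

We estimate $\beta$ from $2n$ independent observations. Two learner classes $\mathcal G_\mu,\mathcal G_\pi$ are available, with approximation errors $a_\mu,a_\pi$ in $L_2$ and stochastic error at most $s$. Double machine learning (Chernozhukov et al., 2018) has error of order $n^{-1/2}+(a_\mu+s)(a_\pi+s)$.

Gu (2025) asked whether this product is optimal. He observed that the known improvements all concern the role of $s$, and attributed them to knowledge of a well-conditioned structure. His worst-case question has since been answered. We make his observation quantitative.

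**Question 1** *How well conditioned must a nonlinear learner be for its variance to be harmless, and what is the price when it is not?*

### 1.1. Previous results

**Black-box classes.** Gu et al. (2026) found the worst-case rate when $\pi$ cannot be estimated. Gu (2026) found it for a common learner, and Hu and Simchi-Levi (2026) completed the case of two learners with unequal budgets. For a common budget $s$, the rate is

$$
n^{-1/2}+a_\mu a_\pi+s^2. \tag{2}
$$

**Linear classes.** For the span of $N=o(n)$ fixed functions, $s\asymp\sqrt{N/n}$. Series estimation (Donald and Newey, 1994) then attains

$$
n^{-1/2}+a_\mu a_\pi. \tag{3}
$$

**Smooth functionals.** A fixed functional of an $N$-dimensional Gaussian mean with $k$ bounded derivatives can be estimated at the rate $n^{-1/2}+(N/n)^{k/2}$, and this is sharp (Nemirovski, 2000; Koltchinskii and Zhilova, 2021). Koltchinskii and Li (2023) extend the upper bounds to general models by Taylor expansion and sample splitting. In (1), the bias to be removed involves a second unknown function, and both learners may be misspecified.

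**Weak signals.** Rank-one signals are undetectable below a critical strength (Perry et al., 2018). Armstrong et al. (2022) study regression coefficients in panels whose low-rank nuisance may be weak.

**Summary.** The rates (2) and (3) describe the two extremes. To our knowledge, no earlier result gives the minimax rate in (1) as a function of the conditioning of a nonlinear learner.

### 1.2. Gap and significance

Consider learners with at most $ns^2$ parameters, $k$ bounded derivatives and condition number $\kappa$, in the setting of Section 2. We show that the minimax rate is $n^{-1/2}+\Delta$, where

$$
\Delta=a_\mu a_\pi+\{(a_\mu+r)\wedge s\}\{(a_\pi+r)\wedge s\},
\qquad
r=\begin{cases}(\kappa s)^k,&\kappa^2s\le c_*,\\ s,&\kappa^2s\ge64,\end{cases}\tag{4}
$$

and $c_*$ is a small constant. For analytic learners $k=\infty$, and $(\kappa s)^\infty=0$. This has four consequences.

(a) For analytic learners, the rate is (3) below the threshold and (2) above it. Variance is free even when $\kappa$ grows polynomially, as long as $\kappa\le\sqrt{c_*/s}$.

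(b) For finite $k$, the quantity $r$ acts as an additional approximation error. It increases to order $s^{k/2}$ at the threshold, and then jumps to $s$ when $k\ge3$. With two correctly specified learners, $\Delta$ jumps from order $s^k$ to $s^2$.

(c) Smoothness does not help above the threshold. The hard learner there is a quadratic polynomial in its parameters.

(d) The budgets $(a_\mu,a_\pi,s)$ can be a poor guide to choosing a learner. Corollary 3 gives two nested, correctly specified classes with the same bound on $s$ whose risks differ by a power of $n$.

We do not determine the rate inside the window $c_*<\kappa^2s<64$, and we do not treat unequal stochastic budgets. Our estimator uses the design distribution and the budgets, and we make no claim about its running time.

## 2. A formal statement

We use the framework of Gu (2025). Let $X$ be uniform on $[0,1]^d$. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2$, and $|\cdot|$ for the Euclidean norm. Let $\mathcal T=\{f:\|f\|_\infty\le3\}$. With independent random signs $\varepsilon_i$, put

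$$
\mathsf R_n(\delta;\partial\mathcal G)=\mathbb E\sup_{g,g'\in\mathcal G,\ \|g-g'\|\le\delta}\frac1n\sum_{i=1}^n\varepsilon_i(g-g')(X_i).
$$

**Definition 1** *Let $k\in\{2,3,\dots\}\cup\{\infty\}$ and $\kappa\ge1$. A class $\mathcal G\subseteq\mathcal T$ belongs to $\mathfrak G_n(s,k,\kappa)$ if $\mathsf R_n(\delta;\partial\mathcal G)\le\delta s$ for all $\delta\ge s$, and if $\mathcal G=\{g_u:u\in\Theta\}$ for a parametrization of the following kind. The set $\Theta$ lies in an open convex set $U\subseteq\mathbb R^N$ with $N\le ns^2$, the map $u\mapsto g_u$ from $U$ to $L_2$ is $C^k$, and:*

**(S)** *For $u\in U$ and integers $2\le j\le k$, the multilinear operator norm satisfies $\|D^jg_u\|\le j!$.*

**(C)** *For $u\in\Theta$, we have $\|Dg_u\,y\|\ge|y|/\kappa$ for all $y$. Moreover, every $g'\in\mathcal G$ equals $g_v$ for some $v\in U$ with $|v-u|\le\kappa\|g'-g_u\|$.*

Condition (S) fixes the scale of the parameter, and (C) permits symmetries such as $g_u=g_{-u}$. The radius of curvature of the model is at least of order $\kappa^{-2}$, so the threshold in (4) compares this radius with $s$. An orthonormal linear parametrization has $k=\infty$ and $\kappa=1$.

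Let $\mathcal P(\mathcal G_\mu,\mathcal G_\pi)$ consist of the laws (1) satisfying

$$
|\beta|\vee|T|\vee|Y|\le3,\qquad \mathbb E[\varepsilon_T^2\mid X]\ge\tfrac13,\qquad q\in\mathcal T\ \text{ and }\ \inf_{g\in\mathcal G_q}\|q-g\|\le a_q\ \text{ for }q\in\{\mu,\pi\}.
$$

Define the minimax root mean squared error

$$
\mathfrak m=\sup_{\mathcal G_\mu,\mathcal G_\pi\in\mathfrak G_n(s,k,\kappa)}\ \inf_{\hat\beta}\ \sup_{\mathbb P\in\mathcal P(\mathcal G_\mu,\mathcal G_\pi)}\big(\mathbb E|\hat\beta-\beta|^2\big)^{1/2}.
$$

**Theorem 2** *Fix $k$ and $\gamma\in(0,1/4]$. There are constants $c_*\in(0,1)$, $C$ and $n_0$, depending only on $(k,\gamma)$, with the following property. Let $n\ge n_0$, $n^{-1/4}\le s\le n^{-\gamma}$, $a_\mu,a_\pi\in[0,3]$, and $\kappa\ge1$ with $\kappa^2s\notin(c_*,64)$. Then, with $\Delta$ as in (4),*

$$
C^{-1}(n^{-1/2}+\Delta)\le\mathfrak m\le C(n^{-1/2}+\Delta).
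$$

*The upper bound with $r=s$ holds for every $\kappa$.*

The restriction $s\ge n^{-1/4}$ loses little, since (2) and (3) agree for smaller $s$.

The transition also occurs within one familiar model. Partition $[0,1]^d$ into $N^2$ cells of equal measure, indexed by $(i,j)$, and set

$$
g_u(x)=Nu_iu_j\ \text{ on cell }(i,j),\qquad 
\mathcal G^\lambda=\{g_u:\ |u|^2\ge\lambda,\ \max\nolimits_iu_i^2\le1/N\}. \tag{5}
$$

Each observation involves one entry of a rank-one matrix whose strength $\|g_u\|=|u|^2$ is at least $\lambda\in(0,1]$.

**Corollary 3** *Fix $\gamma'>0$, and let $\sqrt n\le N\le n^{1-\gamma'}$ with $n$ large. In the bounded model above, suppose that $\mu\in\mathcal G^\lambda$ and that $\pi\in\mathcal T$ is arbitrary. There is $C=C(\gamma')$ such that the minimax root mean squared error is*

- *at most $Cn^{-1/2}$ if $\lambda\ge C\sqrt{N/n}$;*
- *of order $N/n$ if $\lambda\le\frac1{10}\sqrt{N/n}$.*

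*The same holds if $\pi$ is also known to lie in $\mathcal G^\lambda$.*

For $N=n^{0.9}$, a constant-factor change in $\lambda$ moves the risk from $n^{-1/2}$ to $n^{-1/10}$.

## 3. Proof of the upper bound

Throughout, $n$ is large and constants depend only on $(k,\gamma)$. We omit routine measurability qualifications. The estimator runs for $J=\lceil1/(2\gamma)\rceil$ rounds. Each round uses at most five fresh folds of size $m=\lfloor2n/(5J)\rfloor$, and $P_m$ denotes the average over a fold.

We use two standard tools, each valid for $x\ge1$.

*Talagrand's inequality* (Boucheron et al., 2013, Chapter 12). Let $\zeta_i$ be i.i.d. centered vectors in a normed space. Suppose their norms are at most $b$, and every linear functional of norm one has variance at most $v$. With probability at least $1-e^{-x}$,

$$
\Big\|\sum_{i\le m}\zeta_i\Big\|\le2\,\mathbb E\Big\|\sum_{i\le m}\zeta_i\Big\|+C\sqrt{mvx}+Cbx .
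$$

*Median of means* (Lugosi and Mendelson, 2019). The mean of a variable with second moment at most $v$ can be estimated from $m$ samples within $C\sqrt{vx/m}$, with probability at least $1-e^{-x}$. When $x$ exceeds a constant multiple of $m$, the estimate zero suffices.

In Sections 3.1–3.3, $\mathcal G\in\mathfrak G_n(s,k,\kappa)$, and $W$ is an observed variable with $|W|\le12$ and regression function $f=\mathbb E[W\mid X=\cdot\,]$. We fix $g^*\in\mathcal G$ and put $a=\|f-g^*\|$. The procedures do not use $g^*$ or $a$.

### 3.1. Pilot estimation and calibration

With probability at least $1-1/n$,

$$
|P_m[W(g-g')]-\langle f,g-g'\rangle|\le Cs(\|g-g'\|+s)\qquad\text{for all }g,g'\in\mathcal G. \tag{6}
$$

To see this, restrict to $\|g-g'\|\le\delta$ with $\delta\ge s$. Symmetrization, contraction and $m\mathsf R_m\le n\mathsf R_n$ bound the expected supremum by $C\delta s$. Apply Talagrand's inequality with $x=ns^2\ge\sqrt n$, and take a union bound over the $O(\log n)$ values $\delta=2^js$.

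The *pilot* $\hat g$ minimizes $\|g\|^2-2P_m[Wg]$ over $\mathcal G$, to within $s^2$. On the event (6),

$$
\|\hat g-f\|^2\le a^2+s^2+Cs(\|\hat g-g^*\|+s),\qquad\text{so}\qquad\|\hat g-g^*\|\le C_1(a\vee s). \tag{7}
$$

Put $\mathcal H_0=\{(g-g')/(\|g-g'\|+s):g,g'\in\mathcal G\}$. Call $\mathcal H=\mathcal H_0\cup\mathcal H'$ *admissible* if $\mathcal H'$ lies in the $L_2$ ball of radius $C$ and has $\eta$-entropy at most $Cns^2\log(e/\eta)$ for $\eta\le1$. Write $\|w\|_{\mathcal H}=\sup_{h\in\mathcal H}|\langle w,h\rangle|$, and note that $\|w\|_{\mathcal H}\le C\|w\|$.

The next lemma is a known-design version of the calibration idea of Gu et al. (2026) and Gu (2026).

**Lemma 4** *Given an admissible $\mathcal H$, one fold yields a closed convex set $\mathcal C\subseteq L_2$ such that, with probability at least $1-2/n$, we have $f\in\mathcal C$ and $\|w-f\|_{\mathcal H}\le Cs$ for all $w\in\mathcal C$.*

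**Proof.** Take minimal $2^{-j}$-nets $\mathcal N_j$ of $\mathcal H'$. Put $\mathcal D_0=\mathcal N_0$. For $j\ge1$, let $\mathcal D_j$ contain the elements of $\mathcal N_j-\mathcal N_{j-1}$ with norm at most $3\cdot2^{-j}$. Then $\log|\mathcal D_j|\le C(j+1)ns^2$, and every element of $\mathcal H'$ is a convergent sum of one element from each $\mathcal D_j$.

For $h\in\mathcal D_j$, estimate $\langle f,h\rangle=\mathbb E[Wh(X)]$ by median of means with $x=\log|\mathcal D_j|+(j+1)ns^2$. With probability at least $1-1/n$, all these estimates $\hat m(h)$ are accurate to within $t_j=C2^{-j}\sqrt{j+1}\,s$.

Let $\mathcal C$ contain the functions $w$ that satisfy (6) with $w$ in place of $f$, and that satisfy $|\langle w,h\rangle-\hat m(h)|\le t_j$ for all $j$ and $h\in\mathcal D_j$. On the two good events, $f\in\mathcal C$. The remaining claim follows from the triangle inequality and $\sum_jt_j\le Cs$. ∎

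### 3.2. Complex weights

Let $\omega=2e^{\mathrm i\vartheta}$, where the angle $\vartheta$ has density proportional to $1+\cos\vartheta$. Then $\mathbb E\omega=1$ and $\mathbb E\omega^j=0$ for all $j\ge2$. For $G$ holomorphic near the disc of radius 2, this gives

$$
\mathbb E\,G(\omega)=G(0)+G'(0). \tag{8}
$$

Weighting each observation by an independent copy of $\omega$ therefore deletes every Taylor term in which an observation appears twice. Stefanski (1989) used imaginary noise to a similar end for Gaussian means.

**Lemma 5** *Let $V_1,\dots,V_m$ be i.i.d. in $\mathbb R^N$, where $N\le ns^2$, with mean $z$. Suppose that*

$$
|z|\le C_2s,\qquad |V_i|\le15ms/\log n,\qquad \mathbb E(y^\top V_i)^2\le225|y|^2\ \text{ for all }y .
$$

*There is a constant $\bar C\ge C_2$ for which the following holds. Let $R\ge8\bar Cs$, and let $F$ be a holomorphic, 3-Lipschitz map from the ball of radius $R/2$ in $\mathbb C^N$ to complex $L_2$, with $F(0)=0$. Define*

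$$
S=\frac1m\sum_{i=1}^m\omega_iV_i,\qquad \hat F=\mathbb E_\omega\big[F(S)\,1\{|S|\le\bar Cs\}\big],
$$

*where $\mathbb E_\omega$ integrates over the i.i.d. weights only. Then $\mathbb E|\langle\hat F-F(z),w\rangle|^2\le C\|w\|^2/n$ for every $w$.*

**Proof.** Put $S_i=z+m^{-1}\sum_{l\le i}(\omega_lV_l-z)$, so that $S_0=z$ and $S_m=S$. The increments have norm at most $45s/\log n$, and $\mathbb E|S_i-z|^2\le900N/m\le Cs^2$.

Talagrand's inequality with $x=3\log n$ and a union bound give a constant $C_3\ge45$ such that

$$
\tau=\min\{i:|S_i-z|>C_3s\}\qquad\text{satisfies}\qquad\mathbb P(\tau\le m)\le n^{-2}.
$$

Take $\bar C=C_2+C_3$. For $i\le\tau\wedge m$, put $x_i=S_{i-1}-z/m$. The points $x_i+\omega V_i/m$ with $|\omega|\le2$ have norm at most $2\bar Cs\le R/4$. On that ball, Cauchy's estimate gives $\|D^2F\|\le12/R$.

By (8) and Taylor's theorem,

$$
\begin{aligned}
\mathbb E_{\omega_i}F(S_i)&=F(x_i)+DF(x_i)V_i/m,\\
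F(S_{i-1})&=F(x_i)+DF(x_i)z/m+O(s/m^2).
\end{aligned}
$$

The event $\{i\le\tau\}$ does not depend on $(\omega_i,V_i)$. Subtracting and summing over $i$ gives

$$
\mathbb E_\omega F(S_{\tau\wedge m})-F(z)=\frac1m\sum_{i=1}^mM_i(V_i-z)+O(s/m),
\qquad M_i=\mathbb E_\omega\big[1\{i\le\tau\}DF(x_i)\big].
$$

The operator $M_i$ depends only on $V_1,\dots,V_{i-1}$ and has norm at most 3. The sum is thus a martingale, and its inner product with $w$ has second moment at most $C\|w\|^2/m$.

Finally, $\|\hat F-\mathbb E_\omega F(S_{\tau\wedge m})\|\le Cs\,\mathbb P_\omega(\tau\le m)$. The second moment of this bound is at most $Cn^{-2}$. ∎

### 3.3. A debiased learner

Put $r_+=r+n^{-1/2}\log n$, and note that $r\le s$ and $r_+\le2s$.

**Proposition 6** *Let $r=s$, or let $\kappa^2s\le c_*$ and $r=(\kappa s)^k$. One can compute an admissible $\mathcal H$ from a first fold, and a function $\hat f$ from this fold and a second one, with the following property. There is a random $\xi\in L_2$ such that, on a first-fold event of probability at least $1-1/n$, for all $w\in L_2$,*

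$$
|\langle w,\hat f-g^*-\xi\rangle|\le C(a+r_+)\|w\|_{\mathcal H}, \tag{9}
$$

$$
\|\xi\|\le Cs,\qquad \mathbb E\big[\langle\xi,w\rangle^2\mid\text{first fold}\big]\le C\|w\|^2/n . \tag{10}
$$

*In particular, $\|\hat f-g^*-\xi\|\le C(a+r_+)$.*

**Proof.** Compute the pilot $\hat g=g_{\hat u}$, with $\hat u\in\Theta$, on the first fold, and work on the event (7). If $r=s$, take $\hat f=\hat g$, $\mathcal H=\mathcal H_0$ and $\xi=0$.

For the other case, apply Lemma 5 with $C_2=3C_1+2$, and set

$$
c_*=\frac1{128\bar C},\qquad R=\frac1{16\kappa^2}\ge8\bar Cs .
$$

*Step 1: a holomorphic chart.* By (C), we can write $Dg_{\hat u}=BA$. Here $Bx=x^\top\phi$ for a vector $\phi$ of $N$ orthonormal functions, and $\|A^{-1}\|\le\kappa$. Taylor expansion gives

$$
g_{\hat u+A^{-1}x}=\hat g+Bx+Q(x)+\mathrm{Rem}(x),\qquad 
Q(x)=\sum_{2\le j<k}\frac{D^jg_{\hat u}[A^{-1}x,\dots,A^{-1}x]}{j!}.
$$

This holds on the convex set $\Omega$ of real $x$ with $|x|\le C_2s$ and $\hat u+A^{-1}x\in U$. By (S), the remainder vanishes if $k=\infty$. Otherwise,

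$$
\|\mathrm{Rem}(x)\|\le(\kappa|x|)^k\le Cr,\qquad\|D\,\mathrm{Rem}(x)\|\le k\kappa^k|x|^{k-1}\le Cr/s. \tag{11}
$$

Complexification multiplies the norm of a $j$-linear map by at most $2^{j/2}$. So $Q$ extends holomorphically to the complex ball $|x|\le R$, where

$$
\|DQ(x)\|\le\sum_{j\ge2}j(\sqrt2\kappa)^jR^{j-1}\le\tfrac12 .
$$

For $|z|<R/2$, the map $x\mapsto z-B^*Q(x)$ is a $\frac12$-contraction of this ball. Its fixed point $\psi(z)$ is 2-Lipschitz in $z$. As a uniform limit of the iterates from zero, $\psi$ is holomorphic, and it is real at real $z$. Hence

$$
F(z)=B\psi(z)+Q(\psi(z))
$$

is holomorphic and 3-Lipschitz, with $F(0)=0$.

*Step 2: the estimator.* On the second fold, put

$$
V_i=\{W_i-\hat g(X_i)\}\,\phi(X_i)\,1\{|\phi(X_i)|\le ms/\log n\},\qquad \hat f=\hat g+\operatorname{Re}\hat F,
$$

with $\hat F$ as in Lemma 5. Let $z=\mathbb EV_i$. Bessel's and Markov's inequalities give

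$$
|z-B^*(f-\hat g)|\le15\,\mathbb P\{|\phi(X)|>ms/\log n\}^{1/2}\le\frac{15\sqrt N\log n}{ms}\le\frac{C\log n}{\sqrt n}. \tag{12}
$$

Let $\mathcal H=\mathcal H_0\cup\mathcal H_1\cup\mathcal H_2$, where

$$
\mathcal H_1=\{\operatorname{Re}(DF(z')y):z',y\in\mathbb C^N,\ |z'|\le\bar Cs,\ |y|\le1\},\qquad
\mathcal H_2=\{\mathrm{Rem}(x)/r:x\in\Omega\}.
$$

We omit $\mathcal H_2$ if $k=\infty$. By $\|D^2F\|\le12/R$ and (11), both sets are bounded, $C$-Lipschitz images of subsets of a ball of radius 2 in dimension at most $4N$. So $\mathcal H$ is admissible.

*Step 3: the case $a>s$.* Take $\xi=0$. By (7), $|\langle w,\hat g-g^*\rangle|\le Ca\|w\|_{\mathcal H_0}$. Writing $F(S)=\int_0^1DF(tS)S\,dt$ gives $|\langle w,\operatorname{Re}\hat F\rangle|\le\bar Cs\|w\|_{\mathcal H_1}$. This proves (9).

*Step 4: the case $a\le s$.* Put $\delta=\|\hat g-g^*\|\le C_1s$. By (C), $g^*=g_{\hat u+A^{-1}x^*}$ for some $x^*$ with $|A^{-1}x^*|\le\kappa\delta$. By (S) with $j=2$,

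$$
\|g^*-\hat g-Bx^*\|\le\kappa^2\delta^2\le\delta .
$$

Hence $|x^*|\le2C_1s$, and $x^*\in\Omega$.

Put $z^*=x^*+B^*Q(x^*)$. Then $|z^*|\le3C_1s$ and $\psi(z^*)=x^*$, so

$$
F(z^*)=g^*-\hat g-\mathrm{Rem}(x^*),\qquad z^*=B^*\{g^*-\hat g-\mathrm{Rem}(x^*)\}.
$$

By (11) and (12), we have $|z|\le C_2s$ and $|z-z^*|\le C(a+r_+)$.

Take $\xi=\operatorname{Re}\hat F-F(z)$. Lemma 5 gives (10). Moreover,

$$
\hat f-g^*-\xi=F(z)-F(z^*)-\mathrm{Rem}(x^*).
$$

Its inner product with $w$ is at most $|z-z^*|\,\|w\|_{\mathcal H_1}+r\|w\|_{\mathcal H_2}$ in absolute value. This proves (9). ∎

### 3.4. Estimating the coefficient

After increasing each $a_q$ by $1/n$, which changes $\Delta$ by $O(1/n)$, we can fix $g_q^*\in\mathcal G_q$ with $\|q-g_q^*\|\le a_q$.

A round starts from a value $b\in[-3,3]$, on which we condition. Put $e=|b-\beta|$ and $W=Y-bT$. The regression function of $W$ is $f=\mu+(\beta-b)\pi$, so

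$$
\|f-\mu\|\le3e,\qquad\|f-g_\mu^*\|\le a_\mu+3e .
$$

We construct functions $\tilde\mu,\tilde\pi$ below, fitting the two nuisances on separate folds as in Newey and Robins (2018). On the last fold of the round, compute

$$
\hat\Gamma=P_m[TW-T\tilde\mu-W\tilde\pi]+\langle\tilde\mu,\tilde\pi\rangle,\qquad\hat\Lambda=P_m[T^2-T\tilde\pi].
$$

Let $b'$ be $b+\hat\Gamma/(\hat\Lambda\vee\frac16)$, clipped to $[-3,3]$. Given the other folds, the two statistics have means

$$
\Gamma=(\beta-b)\Lambda+\langle\pi-\tilde\pi,\mu-\tilde\mu\rangle,\qquad 
\Lambda=\mathbb E\varepsilon_T^2+\langle\pi-\tilde\pi,\pi\rangle .
$$

Their variances are at most $C/n$ when $\|\tilde\mu\|,\|\tilde\pi\|\le C$. If $\Lambda\ge\frac16$, then

$$
|b'-\beta|\le C\big\{|\hat\Gamma-\Gamma|+|\hat\Lambda-\Lambda|+|\langle\pi-\tilde\pi,\mu-\tilde\mu\rangle|\big\}. \tag{13}
$$

The condition $\Lambda\ge\frac16$ holds if $\|\tilde\pi-\pi\|\le1/18$, and also if $\|\tilde\pi\|\le\|\pi\|$.

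We work on the intersection of the good events from (7), Lemma 4 and Proposition 6. It has probability at least $1-C/n$, and involves neither the last fold nor any second fold of Proposition 6. Off this event we use $|b'-\beta|\le6$. An empty set $\mathcal C$ is replaced by $\{0\}$.

Below, *noise* means the inner product of some $\xi$ with a function of norm at most $C$ that does not depend on the second fold of that $\xi$. By (10), noise has second moment at most $C/n$ on the good event.

*Case 1: $a_\mu\vee a_\pi\le s$.* Let $\tilde\mu$ and $\tilde\pi$ be the debiased learners for $W$ and $T$, with associated variables $\xi_\mu$ and $\xi_\pi$. Then $\|\tilde\pi-\pi\|\le Cs\le1/18$. Up to noise, the last term in (13) is at most

$$
\|\tilde\mu-\mu-\xi_\mu\|\,\|\tilde\pi-\pi-\xi_\pi\|\le C(a_\mu+e+r_+)(a_\pi+r_+).
$$

*Case 2: $a_\pi>s$.* Let $\tilde\mu$ be the debiased learner for $W$, with set $\mathcal H$. Apply Lemma 4 to $T$ and $\mathcal H$, obtaining $\mathcal C\ni\pi$. If $(C_1+1)a_\pi\le1/18$, let $\tilde\pi$ be the projection onto $\mathcal C$ of a pilot for $T$. Otherwise let it be the projection of zero.

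Projection onto $\mathcal C$ does not increase the distance to $\pi$, and the projection of zero has norm at most $\|\pi\|$. In both situations,

$$
\Lambda\ge\tfrac16,\qquad\|\tilde\pi-\pi\|\le Ca_\pi,\qquad\|\tilde\pi-\pi\|_{\mathcal H}\le Cs .
$$

Write $\mu-\tilde\mu=(\mu-g_\mu^*)-(\tilde\mu-g_\mu^*-\xi_\mu)-\xi_\mu$. By (9), the last term in (13) is at most $Ca_\mu a_\pi+C(a_\mu+e+r_+)s$, up to noise.

*Case 3: $a_\pi\le s<a_\mu$.* Let $\tilde\pi$ be the debiased learner for $T$, with set $\mathcal H$. Again $\|\tilde\pi-\pi\|\le1/18$. Apply Lemma 4 to $W$ and $\mathcal H$, and let $\tilde\mu$ be the projection onto $\mathcal C$ of a pilot for $W$. Then

$$
\|\tilde\mu-f\|\le C(a_\mu+e),\qquad\|\tilde\mu-f\|_{\mathcal H}\le Cs .
$$

Split $\mu-\tilde\mu=(\mu-f)+(f-\tilde\mu)$ and use (9) for $\tilde\pi$. Up to noise, the last term in (13) is at most

$$
C(a_\pi+r_+)e+Ca_\pi(a_\mu+e)+C(a_\pi+r_+)s .
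$$

In Cases 2 and 3 we have $\Delta\ge a_\mu a_\pi+rs$. Also $s\log n\le C$. All three bounds are therefore at most $C(\Delta+n^{-1/2}+se)$, and

$$
\mathbb E(b'-\beta)^2\le C\{\Delta^2+n^{-1}+s^2(b-\beta)^2\}.
$$

Start from $b=0$ and run $J$ rounds. Since $s^{2J}\le1/n$, the upper bound follows. ∎

## 4. Proof of the lower bound

Take $T,Y\in\{-1,1\}$. Let $\mathbb P_\circ$ be the law under which $X,T,Y$ are independent and uniform. If $\|\mu\|_\infty,\|\pi\|_\infty,|\beta|\le1/4$, the density

$$
p=(1+t\pi)\{1+y(\beta t+\mu)\}=1+t\pi+y(\mu+\beta\pi)+ty(\beta+\mu\pi) \tag{14}
$$

relative to $\mathbb P_\circ$ satisfies (1) and the boundedness and variance conditions. The four terms on the right are orthogonal under $\mathbb P_\circ$.

We use Le Cam's method for mixtures. Suppose two priors have fixed coefficients $\beta_0$ and $\beta_1$, and their $2n$-sample mixtures are within $1/2$ in total variation. Then the root mean squared error is at least $|\beta_1-\beta_0|/4$.

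Put $N=\lfloor ns^2/20\rfloor$. Every $\mathcal G\subseteq\mathcal T$ with at most $e^N$ elements meets the Rademacher condition. Indeed, the sub-gamma maximal inequality (Boucheron et al., 2013, Corollary 2.6) gives

$$
\mathsf R_n(\delta;\partial\mathcal G)\le\delta\sqrt{4N/n}+4N/n\le\delta s\qquad\text{for }\delta\ge s. \tag{15}
$$

### 4.1. The terms $n^{-1/2}$ and $a_\mu a_\pi$

The class $\{0\}$ belongs to $\mathfrak G_n(s,k,\kappa)$: take $g_u=u$ on $\mathbb R$ and $\Theta=\{0\}$. Comparing $\beta=0$ with a small multiple of $n^{-1/2}$, at $\mu=\pi=0$, gives the term $n^{-1/2}$.

Next we use random signs, as in Balakrishnan et al. (2023). Partition $[0,1]^d$ into $N$ equal cells $I_j$, and refine these into $M\ge20n^2$ equal small cells. Let $v$ take independent uniform signs on the small cells. For $\sigma\in\{-1,1\}^N$, put $\varphi_\sigma=\sum_j\sigma_j1_{I_j}$. Consider

$$
\begin{aligned}
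H_0:&\quad \pi=\mu=\alpha\varphi_\sigma,\qquad\beta=0,\\
H_1:&\quad \pi=\alpha\varphi_\sigma+h_\pi,\qquad\mu=\alpha\varphi_\sigma+h_\mu,\qquad\beta=-\frac{\rho_\mu\rho_\pi}{1-\alpha^2},
\end{aligned}\tag{16}
$$

where $h_\pi=\rho_\pi v$ and $h_\mu=\rho_\mu v-\beta\alpha\varphi_\sigma$.

Averaging (14) under $H_1$ over $v$ gives the coefficients $\alpha\varphi_\sigma$, $\alpha\varphi_\sigma$ and $\alpha^2$ for $t$, $y$ and $ty$. These are the coefficients under $H_0$. The two mixtures therefore agree when the $2n$ covariates fall in distinct small cells. For each $\sigma$, their total variation distance is at most $2n^2/M\le1/10$.

Taking $\alpha=0$, $\rho_q=a_q/12$ and $\mathcal G_q=\{0\}$ gives the term $a_\mu a_\pi$.

### 4.2. Below the threshold

If $k=\infty$, then $r=0$ and $\Delta\le2a_\mu a_\pi$, so we are done. Otherwise, use (16) with $\sigma$ uniform and

$$
\alpha=\eta s,\qquad\rho_q=\eta'\{(a_q+r)\wedge s\}.
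$$

We choose the small constant $\eta$ first, and $\eta'\le\eta$ afterwards. Note that $\|h_q\|_\infty\le2\rho_q$.

*Step 1: reduction to a small codebook.* We use soft covering (Wyner, 1975). Under either hypothesis, let $L_{\sigma,v}$ be the likelihood ratio of the $2n$ observations relative to $\mathbb P_\circ$. By (14), for small $\eta$,

$$
\mathbb E_\circ L_{\sigma,v}^2\le(1+C\alpha^2)^{2n}\le e^{N/200}.
$$

For each hypothesis, draw $K=\lceil e^{N/100}\rceil$ independent pairs $(\sigma,v)$. Replace its prior by the uniform distribution on these pairs. By Cauchy–Schwarz, the expected total variation distance between the old and new mixtures is at most $(e^{N/200}/K)^{1/2}=o(1)$.

By Hoeffding's inequality, the $2K$ vectors $\sigma$ have pairwise Hamming distances at least $N/8$, except with probability at most $2K^2e^{-9N/32}=o(1)$. We can therefore fix a realization with this separation for which the two new mixtures are within $1/2$ in total variation.

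Index the $2K$ pairs by $i$. Write $h_q^{(i)}$ for the perturbations in (16), and set them to zero for pairs belonging to $H_0$.

*Step 2: embedding in a smooth learner.* We place bumps at the codewords, following Nemirovski (2000) and Koltchinskii and Zhilova (2021). Let $Bu=\sqrt N\sum_ju_j1_{I_j}$, which is an isometry. Put

$$
u^{(i)}=\frac{\kappa\alpha}{2\sqrt N}\,\sigma^{(i)},\qquad\ell=\frac{\kappa\alpha}6\le1 .
$$

The points $u^{(i)}$ are at least $\kappa\alpha/\sqrt8>2\ell$ apart. Fix a smooth function $\chi$ with $\chi(0)=1$ that vanishes on $[1,\infty)$. Define

$$
g^q_u=\frac2\kappa Bu+\frac r{a_q+r}\sum_i\chi\Big(\frac{|u-u^{(i)}|^2}{\ell^2}\Big)h_q^{(i)},\qquad U=\mathbb R^N,\quad\Theta=\{u^{(i)}\}.
$$

The bumps have disjoint supports, and their coefficients have norm at most $2\eta'r$. For $1\le j\le k$, the $j$-th derivative of the bump part thus has norm at most $C_k\eta'r\ell^{-j}$.

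We have $r\ell^{-j}\le r\ell^{-k}=(6/\eta)^k$, so (S) holds for small $\eta'$. Since $r\le s$, we also have $r/\ell\le6/(\eta\kappa)$. For small $\eta'$, the bump part is then $(1/\kappa)$-Lipschitz, and (C) holds. With (15), both classes belong to $\mathfrak G_n(s,k,\kappa)$.

The nuisance $\alpha\varphi_{\sigma^{(i)}}+h_q^{(i)}$ differs from $g^q_{u^{(i)}}$ by $\frac{a_q}{a_q+r}h_q^{(i)}$, whose norm is at most $2\eta'a_q\le a_q$. Both priors are therefore supported in the model. This gives $\mathfrak m\ge\rho_\mu\rho_\pi/4$, which is the remaining term of $\Delta$.

### 4.3. Above the threshold

Consider the rank-one map (5), which identifies $g_u$ isometrically with $uu^\top$ in Frobenius norm. Its second derivative has norm at most 2 and its higher derivatives vanish, so (S) holds for every $k$. Moreover,

$$
\|Dg_u\,y\|^2\ge2|u|^2|y|^2,\qquad\|g_u-g_{u'}\|^2\ge\tfrac12|u-u'|^2|u+u'|^2 .
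$$

Choose the sign of $u'$ so that $u^\top u'\ge0$. These bounds then show that

$$
\text{(C) holds with }\kappa=\lambda^{-1/2}\text{ on any }\Theta\subseteq\{|u|^2\ge\lambda\}. \tag{17}
$$

Let $\rho=\frac1{10}\sqrt{N/n}\ge s/64$ and $\Theta=\{\pm\sqrt{\rho/N}\}^N$. The resulting class is $\{\rho v_\sigma\}$, where $v_\sigma=\sigma_i\sigma_j$ on cell $(i,j)$. By (15) and (17), it belongs to $\mathfrak G_n(s,k,\kappa)$ whenever $\kappa^2s\ge64$.

With $\sigma,\sigma'$ independent and uniform, compare

$$
H_0:\ \pi=\rho v_\sigma,\ \mu=\rho v_{\sigma'},\ \beta=0
\qquad\text{and}\qquad
H_1:\ \pi=\mu=\rho v_\sigma,\ \beta=-\rho^2 .
$$

We use the second-moment argument for spiked matrices (Perry et al., 2018). Note that $\langle v_\sigma,v_{\tilde\sigma}\rangle=(\sigma^\top\tilde\sigma/N)^2$, and that $v_\sigma v_{\sigma'}$ is again of this form, with the coordinatewise product as its sign vector.

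Let $p,\tilde p$ be independent draws from one of the priors. By (14),

$$
\mathbb E_\circ[p\tilde p]\le1+\rho^2(O_1^2+O_2^2+O_3^2),
$$

where each $O_l$ is distributed as an average of $N$ independent signs. Under $H_1$, the $ty$ coefficient vanishes and we may take $O_1=O_2=O_3$.

By Hölder's inequality and the sub-Gaussian bound for sign averages, the likelihood ratio of either mixture has second moment at most

$$
\mathbb E\exp(6n\rho^2O_1^2)\le(1-12n\rho^2/N)^{-1/2}<1.07 .
$$

Each mixture is thus within $\frac12\sqrt{0.07}<0.14$ of $\mathbb P_\circ^{\otimes2n}$ in total variation. Hence $\mathfrak m\ge\rho^2/4\ge cs^2$. Together with Section 4.1, this proves Theorem 2. ∎

## 5. Proof of Corollary 3

An element of $\partial\mathcal G^\lambda$ with norm at most $\delta$ corresponds to a matrix of rank at most two and Frobenius norm at most $\delta$. Let $(i_l,j_l)$ be the cell containing $X_l$. Then

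$$
\mathsf R_n(\delta;\partial\mathcal G^\lambda)\le\frac{\sqrt2\,\delta N}{n}\,\mathbb E\|\Xi\|_{\rm op},\qquad\Xi=\sum_{l=1}^n\varepsilon_le_{i_l}e_{j_l}^\top .
$$

Replace the signs by standard Gaussians, at the cost of a constant, and condition on the cell counts $n_{ij}$. Theorem 3.1 of Bandeira and van Handel (2016) bounds the expected norm of a Gaussian matrix with independent centered entries of variances $n_{ij}$ by

$$
C\Big\{\max_i\Big(\sum_jn_{ij}\Big)^{1/2}+\max_j\Big(\sum_in_{ij}\Big)^{1/2}+\max_{i,j}(n_{ij}\log N)^{1/2}\Big\}.
$$

Since $\sqrt n\le N\le n^{1-\gamma'}$, binomial tail bounds show that this has expectation $O(\sqrt{n/N})$.

By (17), $\mathcal G^\lambda\in\mathfrak G_n(s,\infty,\lambda^{-1/2})$ with $s=C'\sqrt{N/n}$, for a constant $C'\ge1$. For large $n$, we have $n^{-1/4}\le s\le n^{-\gamma'/3}$.

Apply Theorem 2 with $a_\mu=0$, $a_\pi=3$ and $\mathcal G_\pi=\{0\}$. The risk is at most $Cn^{-1/2}$ when $\lambda\ge s/c_*$, and at most $C(n^{-1/2}+s^2)\le C''N/n$ for every $\lambda$.

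If $\lambda\le\frac1{10}\sqrt{N/n}$, take the two priors of Section 4.3 with the present $N$. Both nuisances then lie in $\mathcal G^\lambda$, and the risk is at least $N/(400n)$. ∎
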